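# Robustness Margins of Random Uncertain LTI Systems: Exactness of the First-Degree Dual LMI for Large Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the largest box of real parameters on which the matrix $M_0+\sum_{k=1}^L\theta_kM_k$ has no eigenvalue on the imaginary axis. Ebihara, Onishi and Hagiwara bounded this margin by a dual linear matrix inequality (LMI) and gave a rank test for its exactness. With a multiplier of first degree the LMI can be conservative, yet it gave the exact margin for all of their randomly generated matrix pairs. We ask whether this persists in high dimension. We prove that the first-degree LMI is exact with probability tending to one if the $n\times n$ matrices have independent, identically distributed, centered Gaussian entries, $n\to\infty$, and $L$ is at most a small fixed power of $n$. At the margin, the dual solution is then unique up to scaling, passes the rank test with rank two, and yields the unique worst case perturbation. If in addition $L\ge\log_2n$, constant multipliers are strictly conservative with probability tending to one. The proof rests on a deterministic exactness condition whose constants do not depend on $n$.

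**Index Terms**—Average-case analysis, dual linear matrix inequalities (LMIs), exactness verification, real Ginibre ensemble, robustness margin.

## I. INTRODUCTION

ROBUSTNESS of a linear time-invariant (LTI) system against real parameters is commonly certified by a multiplier that depends polynomially on them. The resulting linear matrix inequalities (LMIs) lose their conservatism as the degree tends to infinity [3], [18], but only low degrees are affordable. For robust stability, exact conditions and sufficient degrees are known [6], [13], [21], and those degrees grow with the state dimension. Degree one already fails for a system with three states and one parameter [10].

One therefore solves a low-degree LMI and checks afterwards whether it happened to be exact. Scherer [17] introduced such tests for robust LMIs. Ebihara, Onishi and Hagiwara [11] obtained a rank test on the dual solution for the problem of keeping eigenvalues off the imaginary axis. These tests do not predict when they will succeed.

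An experiment in [11, Sec. II-C] suggests that they succeed far more often than worst case theory indicates. The margins of 100 random pairs of $5\times5$ matrices were computed with a first-degree multiplier, and the rank test confirmed exactness in all 100 cases. The rank was one in 72 cases and two in 28.

Is this an effect of the small dimension? There is reason to suspect so. A large random matrix has many eigenvalues close to the imaginary axis, and their condition numbers are at least of order $n^{1/2-o(1)}$ [8]. We show that, for Gaussian entries, the probability of exactness nevertheless tends to one. The contributions are as follows.

*1) Exactness for Large Gaussian Data:* For up to $n^{\varepsilon}$ parameters, with $\varepsilon>0$ small, the first-degree LMI returns the margin with no gap, and the rank test certifies this, with probability tending to one. The rank is two, so the rank-one outcome that prevailed in the experiment disappears in the limit. When there are also at least $\log_2n$ parameters, degree zero does not suffice.

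*2) A Deterministic Exactness Condition:* The LMI is exact if the modes near the axis are well separated in frequency, are weakly coupled to the other modes, and include a nondegenerate dominant mode. The condition is dimension-free and also applies to lightly damped systems.

The notation is as follows. We write $\mathrm{He}\{A\}:=A+A^*$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $A^\dagger$ is the Moore-Penrose inverse. The set of real symmetric matrices of size $n$ is $\mathbf S_n$, the $i$-th standard basis vector is $e_i$, and $j=\sqrt{-1}$. Real and imaginary parts are taken entrywise. The letter $C$ denotes absolute constants that may change from line to line.

## II. PROBLEM FORMULATION AND MAIN RESULT

### A. Problem Formulation

Let $M_0,\dots,M_L\in\mathbf R^{n\times n}$ and $M(\theta):=M_0+\sum_{k=1}^L\theta_kM_k$. We call $\theta\in\mathbf R^L$ *violating* if $M(\theta)$ has an eigenvalue in $j\mathbf R$. The margin is

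$$\delta_{\max}:=\inf\{\delta\ge0:\ \Theta_\delta:=[-\delta,\delta]^L\text{ contains a violating }\theta\}.$$

A *multiplier* on $\Theta_\delta$ is a Hermitian matrix function $P(\theta)$ with $\mathrm{He}\{P(\theta)M(\theta)\}\prec0$ on $\Theta_\delta$. Its existence excludes violating parameters. In [11, Sec. IV-A], an affine multiplier is sought through a modified $(D,G)$ scaling. That LMI is feasible exactly when the following problem is infeasible.

*Dual LMI Problem:* Find $\mathcal H=[\mathcal H_{kl}]_{k,l=0}^L\ne0$ with $\mathcal H_{kl}=\mathcal H_{lk}\in\mathbf S_n$ such that

$$\mathcal H\succeq0,\qquad \mathcal H_{kk}\preceq\delta^2\mathcal H_{00}\ \ (k\ge1),\qquad \mathrm{He}\Big\{\sum_{k=0}^LM_k\mathcal H_{kl}\Big\}=0\ \ (l\ge0).\tag{1}$$

The rank test of [11] is $\operatorname{rank}\mathcal H_{00}=\operatorname{rank}\mathcal H$.

Put $\theta_0:=1$. If $\theta\in\Theta_\delta$ and $M(\theta)\xi=j\omega\xi$ with $\omega\in\mathbf R$ and $\xi\ne0$, then (1) has the solution

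$$\mathcal H_{kl}=\theta_k\theta_l\,\mathrm{Re}(\xi\xi^*),\tag{2}$$

which passes the test. In general (1) may have other solutions, even for $\delta<\delta_{\max}$. We describe the best possible behavior as follows.

*Definition 1:* The LMI (1) is *strongly exact with rank $r$* if $0<\delta_{\max}<\infty$ and:

a) (1) is feasible if and only if $\delta\ge\delta_{\max}$.

b) $\Theta_{\delta_{\max}}$ contains exactly one violating parameter $\theta_{\rm w}$, and it is a vertex.

c) For $\delta=\delta_{\max}$, the solution of (1) is unique up to a positive factor. It has the form (2) with $\theta=\theta_{\rm w}$, and $\operatorname{rank}\mathcal H_{00}=\operatorname{rank}\mathcal H=r$.

*Problem:* For random $M_0,\dots,M_L$ of large size, determine how likely (1) is to be strongly exact.

### B. Main Result

*Theorem 1:* There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $n$ be sufficiently large in terms of $\varepsilon$, and let $1\le L\le n^\varepsilon$. Suppose that all entries of $M_0,\dots,M_L$ are independent centered Gaussian variables with a common positive variance. Then the following hold with probability at least $1-n^{-\varepsilon/2}$.

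i) The LMI (1) is strongly exact with rank two.

ii) $n^{-1-4\varepsilon}\le\delta_{\max}\le n^{-1+4\varepsilon}$.

iii) If $L\ge\log_2n$, there is $\delta<\delta_{\max}$ such that no constant multiplier exists on $\Theta_\delta$.

By i), every solution at the margin passes the rank test, so no rank reduction heuristic is needed there. By iii), the smallness of the margin does not by itself explain the exactness. Theorem 1 is proved in Section IV.

### C. Connections to Known Exactness Results

Finite convergence of the moment hierarchy is generic for polynomial optimization under an Archimedean assumption [15], but this does not locate the level at which it occurs. Exactness of the first semidefinite relaxation with high probability is known for some random quadratic programs [1], [5]. Its persistence under small perturbations of the data is studied in [7], which is close in spirit to Section III. As in [1] and [7], we construct a certificate that vanishes at the optimal solution. To our knowledge, no average-case exactness theorem was known for LMIs with parameter-dependent multipliers.

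Several tools are borrowed. The linear term of our multiplier solves the homological equation of first-order averaging [16]. The obstruction to constant multipliers is a variant of the matrix product condition in [19]. The positive map in Section IV-B is of the kind used for mean-square stability [9]. The random matrix results are credited in the Appendix.

## III. A DETERMINISTIC CONDITION FOR EXACTNESS

### A. Statement of the Condition

*Assumption 1 (with parameters $K\ge2$ and $\eta>0$):* After a common complex similarity transformation of the real matrices $M_0,\dots,M_L$, we have

$$M_0=\mathrm{diag}(\lambda_1,\dots,\lambda_m,A),$$

where the $\lambda_i$ are simple eigenvalues of $M_0$ with $\alpha_i:=\mathrm{Re}\,\lambda_i\ne0$. There is a Hermitian $P_A$ with $\mathrm{He}\{P_AA\}=-2I$. Put

$$P_0:=\mathrm{diag}(-1/\alpha_1,\dots,-1/\alpha_m,P_A).$$

For $k\ge1$, let $W_k$ be the leading $m\times m$ block of $P_0M_k$, and put

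$$E_k:=P_0M_k-\mathrm{diag}(W_k,0),\qquad c_{ik}:=\mathrm{Re}\,(W_k)_{ii},\qquad u_i:=\sum_{k=1}^L|c_{ik}|.$$

These quantities satisfy three conditions.

A1) $L\le K$, $\|P_0\|\le K$, $\|W_k\|\le K$ and $\|E_k\|\le\eta$.

A2) $|\mathrm{Im}(\lambda_i-\lambda_h)|\ge(m/\eta)\max_p|\alpha_p|$ for $i\ne h$.

A3) Either $\lambda_1$ is real and $J:=\{1\}$, or $\lambda_2=\bar\lambda_1$ and $J:=\{1,2\}$. Moreover, $|\alpha_1|\le K$, $|c_{1k}|\ge1/K$ for all $k$, and $u_i\le(1-1/K)u_1$ for $i\notin J$.

If $\Pi_i$ is the spectral projector of $\lambda_i$, then

$$c_{ik}=-\mathrm{Re}\operatorname{tr}(\Pi_iM_k)/\alpha_i.\tag{3}$$

Thus $1/u_i$ is the first-order estimate of the box size at which mode $i$ reaches the axis. Also, $c_{2k}=c_{1k}$ when $J=\{1,2\}$.

*Theorem 2:* There is an absolute constant $C_0\ge1$ such that the following hold under Assumption 1 with $\eta\le K^{-C_0}$.

i) The LMI (1) is strongly exact with rank $|J|$, and $1/2\le u_1\delta_{\max}\le2$.

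ii) Suppose that $J=\{1,2\}$ and that some $k$ satisfies $(W_k)_{21}=\overline{(W_k)_{12}}$ and $|(W_k)_{12}|\ge|c_{1k}|+1/K$. Then there is $\delta<\delta_{\max}$ such that no constant multiplier exists on $\Theta_\delta$.

### B. Proof of Theorem 2

We call a quantity *small* if its norm is at most $K^C\eta$, with $C$ independent of $C_0$. A polynomial is small if its coefficients are. The constant $C_0$ is chosen last, so that each small quantity below is less than any required fixed power of $1/K$.

Changing the signs of some $M_k$, we may assume $c_{1k}>0$. Then $L/K\le u_1\le K^2$. We work in the coordinates of Assumption 1. A similarity $M_k\mapsto S^{-1}M_kS$ acts on (1) by $\mathcal H_{kl}\mapsto S^{-1}\mathcal H_{kl}S^{-*}$, and the blocks remain Hermitian.

For a Hermitian matrix polynomial $Q=\sum_{k,l=0}^L\theta_k\theta_lQ_{kl}$, put $\langle\mathcal H,Q\rangle:=\sum_{k,l}\operatorname{tr}(Q_{kl}\mathcal H_{kl})$. The equalities in (1) give

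$$\langle\mathcal H,Q\rangle=0\quad\text{for}\quad Q(\theta)=-\tfrac12\mathrm{He}\{P(\theta)M(\theta)\}\tag{4}$$

whenever $P(\theta)$ is Hermitian and affine. We construct a $P(\theta)$ for which (4) determines $\mathcal H$.

*Step 1 (An approximately diagonal certificate).* Let $P(\theta):=P_0+\sum_k\theta_kP_k$, where the only nonzero entries of the Hermitian matrix $P_k$ are

$$(P_k)_{ih}:=-\frac{(\mathrm{He}\{W_k\})_{ih}}{\bar\lambda_i+\lambda_h}\qquad(i\ne h,\ \ i,h\le m).$$

We have $\mathrm{He}\{P_0M_0\}=-2I$, and $\mathrm{He}\{P_kM_0\}$ cancels the off-diagonal part of $\mathrm{He}\{W_k\}$.

By A2), the nonzero entries of $P_k\,\mathrm{diag}(\alpha_1,\dots,\alpha_m,0)$ are at most $2K\eta/m$ in modulus, so its norm is at most $2K\eta$. Hence

$$P_kM_l=-P_k\,\mathrm{diag}(\alpha_1,\dots,\alpha_m,0)\,P_0M_l$$

is small for $k,l\ge1$. The polynomial $Q$ in (4) therefore satisfies

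$$Q=D+\text{small},\qquad D:=\mathrm{diag}(d_1,\dots,d_m,I),\qquad d_i(\theta):=1-\sum_kc_{ik}\theta_k.\tag{5}$$

*Step 2 (An exact crossing).* For $0\le t\le2/u_1$ and $|\nu|\le3K^2$, put

$$\omega:=\mathrm{Im}\,\lambda_1-\alpha_1\nu,\qquad \mathcal N:=P_0\big(j\omega I-M(t,\dots,t)\big).$$

With $W:=\sum_kW_k$ and $B:=P_A(j\omega I-A)$, we have

$$\mathcal N=\mathrm{diag}\Big(\mathrm{diag}_i\big((\lambda_i-j\omega)/\alpha_i\big)-tW,\ B\Big)-t\sum_kE_k.$$

Here $\|tW\|\le2K^2$ and the last term is small. Since $\mathrm{He}\{B\}=2I$, we have $\|B^{-1}\|\le1$. By A2), $|(\lambda_i-j\omega)/\alpha_i|\ge1/(2\eta)$ for $2\le i\le m$.

Let $\mathcal N'$ be $\mathcal N$ with its first row and column deleted. The above bounds show that $\mathcal N'$ is invertible and

$$\mathcal N'^{-1}=\mathrm{diag}(0,B^{-1})+\text{small}.$$

The first row and column of $\mathcal N$ have norm at most $K^C$, and their last $n-m$ entries form small vectors. Their off-diagonal parts thus become small when multiplied by $\mathcal N'^{-1}$. Consequently, the Schur complement of $\mathcal N'$ is a continuous function of the form

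$$1+j\nu-tW_{11}+\text{small}.$$

Its real part has opposite signs on the sides $t=0$ and $t=2/u_1$. Its imaginary part has opposite signs on the sides $\nu=\pm3K^2$. By the Poincaré-Miranda theorem, it vanishes at some point $(t_*,\nu_*)$, and $1-t_*u_1$ is small.

Let $\omega_*$ be the corresponding frequency and put $\theta_{\rm w}:=(t_*,\dots,t_*)$. At this point $\mathcal N$ has a null column $\rho_1=e_1+\text{small}$ with first entry one, and a null row $\tilde\ell_1=e_1^*+\text{small}$. By A1) and A3), $|\tilde\ell_1P_0\rho_1|\ge1/(2K)$. The row $\ell_1:=\tilde\ell_1P_0/(\tilde\ell_1P_0\rho_1)$ then satisfies

$$M(\theta_{\rm w})\rho_1=j\omega_*\rho_1,\quad \ell_1M(\theta_{\rm w})=j\omega_*\ell_1,\quad \ell_1\rho_1=1,\quad \|\ell_1\|,\|\ell_1M_k\|\le K^C\ \ (k\ge1).\tag{6}$$

Suppose $J=\{1,2\}$. Then $\omega_*\ne0$ by A2). Since the original data are real, $-j\omega_*$ is also an eigenvalue of $M(\theta_{\rm w})$. The same estimates, with index 2 in place of index 1, give $\rho_2=e_2+\text{small}$ and $\ell_2$ satisfying (6) for $-\omega_*$. The two eigenvalues differ, so $\ell_2\rho_1=0$.

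*Step 3 (Making the certificate vanish at the crossing).* The vector $b:=Q(\theta_{\rm w})\rho_1$ is small by (5), and $b^*\rho_1=0$ by (6). Let $b'$ be $b$ without its first entry, and define the small row $z:=[\,0\ \ b'^*\mathcal N'^{-1}]$.

The row $z\mathcal N-b^*$ vanishes outside its first entry and annihilates $\rho_1$. Hence $z\mathcal N=b^*$. Add to $P(\theta)$ the constant Hermitian matrix

$$\Delta:=-2\,\mathrm{He}\{\ell_1^*zP_0\}.$$

By (6), $\Delta(M(\theta_{\rm w})-j\omega_*I)=2\ell_1^*b^*$, and $\Delta M_k$ is small for $k\ge1$. Thus $Q$ changes by the small polynomial

$$-(\ell_1^*b^*+b\ell_1)-\tfrac12\sum_k(\theta_k-t_*)\mathrm{He}\{\Delta M_k\}.$$

The new $Q$ still satisfies (4) and (5), and now $Q(\theta_{\rm w})\rho_1=0$.

If $J=\{1,2\}$, repeat this correction for $\rho_2$, using the new $Q$. This preserves $Q(\theta_{\rm w})\rho_1=0$, because $\ell_2\rho_1=0$ and $\rho_2^*Q(\theta_{\rm w})\rho_1=0$.

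*Step 4 (Identification of all dual solutions).* Let $S=I+\text{small}$ be obtained from $I$ by replacing the column $e_i$ with $\rho_i$ for $i\in J$. Put $\phi_k:=t_*-\theta_k$. Let $\tilde D$ be $D$ with $d_i$ replaced by $\sum_kc_{1k}\phi_k$ for $i\in J$, which is a small change. Then

$$S^*QS=\tilde D+R_0+\sum_k\phi_kR_k+\sum_{k,l}\phi_k\phi_lR_{kl},\tag{7}$$

where all the matrices $R_0,R_k,R_{kl}$ are small. By Step 3, the rows and columns of $R_0$ indexed by $J$ are zero.

Let $\mathcal H$ solve (1) with $\delta=t_*$. Factor it so that $X_{kl}:=S^{-1}\mathcal H_{kl}S^{-*}=x_kx_l^*$ for matrices $x_0,\dots,x_L$. Put

$$v_k:=t_*x_0-x_k,\qquad Z_k:=t_*X_{00}-X_{0k}.$$

From $X_{kk}\preceq t_*^2X_{00}$ we obtain

$$(t_*x_0\mp x_k)(t_*x_0\mp x_k)^*\preceq2t_*(t_*X_{00}\mp X_{0k}).$$

Therefore $v_kv_k^*\preceq2t_*Z_k$ and $0\preceq Z_k\preceq2t_*X_{00}$. Define

$$\mathcal E:=\sum_{i\in\{1,\dots,n\}\setminus J}(X_{00})_{ii}+\sum_k\sum_{i\in J}(Z_k)_{ii}\ \ge0.$$

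We have $|(X_{0k})_{ii}|\le t_*(X_{00})_{ii}$. For $i\le m$ outside $J$, A3) gives $1-t_*u_i\ge1/(2K)$. Together with $c_{1k}\ge1/K$, this yields

$$\langle X,\tilde D\rangle\ge\mathcal E/(2K).$$

The other terms of (7) contribute $\operatorname{tr}(R_0X_{00})$, $\operatorname{tr}(R_kZ_k)$ and $\operatorname{tr}(R_{kl}v_kv_l^*)$. They are controlled by

$$|\operatorname{tr}(R_0X_{00})|\le\|R_0\|\mathcal E,\qquad \operatorname{tr}Z_k\le(1+2t_*)\mathcal E,\qquad \|v_k\|_F^2\le2t_*\operatorname{tr}Z_k.$$

Hence (4) gives $0\ge(1/(2K)-\text{small})\,\mathcal E$, and so $\mathcal E=0$.

It follows that $x_k=t_*x_0$ for all $k\ge1$ and that $\mathcal H_{00}=\sum_{i,h\in J}\beta_{ih}\rho_i\rho_h^*$ for some scalars $\beta_{ih}$. If $|J|=2$, the equality $\mathrm{He}\{M(\theta_{\rm w})\mathcal H_{00}\}=0$ forces $\beta_{12}=0$. In the original coordinates $\mathcal H_{00}$ is real and, if $|J|=2$, $\rho_2$ is proportional to $\bar\rho_1$. Thus $\mathcal H$ is a positive multiple of (2) with $\theta=\theta_{\rm w}$ and $\xi=\rho_1$, and its rank is $|J|$.

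Every violating $\theta\in\Theta_{t_*}$ produces a solution (2), so it equals $\theta_{\rm w}$. Hence $\delta_{\max}=t_*$. A solution for $\delta<t_*$ would also be a solution for $t_*$. It would satisfy $\mathcal H_{11}=t_*^2\mathcal H_{00}\ne0$, contrary to $\mathcal H_{11}\preceq\delta^2\mathcal H_{00}$. This proves i).

*Step 5 (Constant multipliers).* We may take $k=1$ in ii). Put $w:=(W_1)_{12}$, $u':=u_1-c_{11}$ and $t_0:=1/(u'+|w|)$. The hypotheses give

$$K^{-2}\le t_0\le1/u_1-K^{-6}.$$

With $M':=M_0+t\sum_{k\ge2}M_k$ and real $\omega_1,\omega_2$, consider

$$\mathcal B:=\begin{bmatrix}j\omega_1I-M'&-tM_1\\-tM_1&j\omega_2I-M'\end{bmatrix}.$$

A constant multiplier $P$ on $\Theta_t$ satisfies $\mathrm{He}\{P(M'\pm tM_1)\}\prec0$, and hence $\mathrm{He}\{(I_2\otimes P)\mathcal B\}\succ0$. It is therefore enough to make $\mathcal B$ singular for some $0<t<t_*$.

Let $|t-t_0|\le K^{-8}$, so that $0<t<t_*$. For $|\nu|\le1$ choose

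$$\omega_i:=\mathrm{Im}\,\lambda_i-\alpha_i\Big(\nu+t\sum_{k\ge2}\mathrm{Im}\,(W_k)_{ii}\Big)\qquad(i=1,2).$$

In $(I_2\otimes P_0)\mathcal B$, retain coordinate 1 of the first block and coordinate 2 of the second. The other coordinates are eliminated as in Step 2: those with index at most $m$ have diagonal entries of modulus at least $1/(3\eta)$, and the remaining ones are coupled to the rest by small blocks. The Schur complement is

$$(1+j\nu-tu')I_2-t\begin{bmatrix}0&w\\\bar w&0\end{bmatrix}+\text{small}.$$

Its determinant is $g_+g_-+\text{small}$, where $g_\pm:=1+j\nu-t(u'\pm|w|)$. On our rectangle $\mathrm{Re}\,g_-\ge K^{-3}$. The determinant divided by $g_-$ is thus $1-t/t_0+j\nu+\text{small}$, which has a zero by the Poincaré-Miranda theorem. ∎

### C. Lightly Damped Systems

Theorem 2 also applies in fixed dimension.

*Corollary 1:* Let $N,N_1,M_1,\dots,M_L$ be fixed real matrices and let $M_0=N+\zeta N_1$. Suppose that $N$ has $m\ge1$ eigenvalues in $j\mathbf R$, all simple, with projectors $\Pi_i$ satisfying $\mathrm{Re}\operatorname{tr}(\Pi_iN_1)\ne0$. Put

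$$\gamma_{ik}:=\mathrm{Re}\operatorname{tr}(\Pi_iM_k)\big/\mathrm{Re}\operatorname{tr}(\Pi_iN_1).$$

Suppose that $\sum_k|\gamma_{ik}|$ is maximal at only one eigenvalue up to conjugation, and that no $\gamma_{ik}$ vanishes there. Then (1) is strongly exact for all sufficiently small $\zeta>0$. The rank is one if that eigenvalue is zero, and two otherwise.

*Proof:* Multiplying $M_0$ by a positive number multiplies $\delta_{\max}$ by that number and preserves strong exactness. We may therefore consider $M_0/\zeta$.

By a similarity continuous at $\zeta=0$, split $M_0$ into the $m$ modes, a stable block and an antistable block. For $M_0/\zeta$ we have $\alpha_i\to\mathrm{Re}\operatorname{tr}(\Pi_iN_1)$ and $c_{ik}\to-\gamma_{ik}$, and the frequency gaps are of order $1/\zeta$. The Lyapunov equations of the two blocks give $\|P_A\|=O(\zeta)$.

Multiplying the last $n-m$ basis vectors by $\sqrt\zeta$ leaves $A$ unchanged and makes $\|E_k\|=O(\sqrt\zeta)$. Assumption 1 thus holds with $K$ fixed and $\eta=O(\sqrt\zeta)$. ∎

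## IV. GAUSSIAN DATA

We now verify Assumption 1 for the data of Theorem 1. The main task is to find coordinates in which the many ill-conditioned modes outside a thin strip are weakly coupled to those inside it.

### A. Preliminary Lemmas

Scale all the matrices so that their entries have variance $1/n$, and then multiply $M_0$ by $n$. The entries of $M_0$ now have variance $n$, and $\delta_{\max}$ has been multiplied by $n$. Take $\varepsilon_0:=1/(40000C_0)$ and put

$$\kappa:=n^\varepsilon,\qquad \tau:=n^{1/10},\qquad \eta:=n^{-1/100},\qquad K:=\kappa^{200}.$$

For large $n$ we have $3\eta\le K^{-C_0}$. We shall verify Assumption 1 with parameters $K$ and $3\eta$. An event is called *likely* if it fails with probability $O(\kappa^{-1}\log^2n)$.

Almost surely, $M_1$ is invertible, the eigenvalues of $M_0$ are simple, and none has real part $0$ or $\pm\tau$. Let $\lambda_1,\dots,\lambda_m$ be those with $|\alpha_i|<\tau$. Write their projectors as $\Pi_i=r_iy_i^*$ with $\|r_i\|=1$. We choose the phases so that $\mathrm{Re}\,r_i\perp\mathrm{Im}\,r_i$ and conjugate eigenvalues have conjugate vectors.

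Let $\Pi_\pm$ be the spectral projectors for the regions $\pm\mathrm{Re}\,\lambda>\tau$, and put

$$F_\pm(t):=e^{(\tau I\mp M_0)t}\,\Pi_\pm\qquad(t\ge0).$$

The next three lemmas are proved in the Appendix.

*Lemma 1:* The following are likely.

i) $\|M_0\|\le3n$, no $\lambda_i$ is real, and $\sum_i1/|\alpha_i|\le\kappa$. In particular, $m\le\kappa\tau$.

ii) $|\mathrm{Im}(\lambda_i-\lambda_h)|\ge n\kappa^{-1}(1+|\alpha_i|)^{-2}(1+|\alpha_h|)^{-2}$ for all $i\ne h$.

iii) Some $i$ satisfies $|\alpha_i|\le\kappa$, $\mathrm{Im}\,\lambda_i\ge n/4$ and $\|\Pi_i\|^2\ge n/\kappa$.

*Lemma 2:* It is likely that

$$\sum_\pm\int_0^\infty\|F_\pm(t)\|_F^2\,dt\le\frac{\kappa n}{2},\qquad \sum_{i=1}^m\frac{\|\Pi_i\|^2}{|\alpha_i|}\le4\kappa n.$$

*Lemma 3:* For deterministic complex matrices $B_0,\dots,B_q$ of compatible sizes and any $k_1,\dots,k_q\in\{1,\dots,L\}$,

$$\mathbf E\,\|B_0M_{k_1}B_1\cdots M_{k_q}B_q\|_F^2\le(2q-1)!!\,n^{-q}\prod_{p=0}^q\|B_p\|_F^2.$$

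From now on we fix an $M_0$ with the properties in Lemmas 1 and 2. Probabilities refer to $M_1,\dots,M_L$. By Lemma 1, all frequency gaps are at least $\sqrt n\ge m\tau/\eta$, so A2) holds.

### B. Construction of the Coordinates

Let $S_0$ have the columns $r_i/\sqrt{|\alpha_i|}$, and let $V$ have the rows $-\mathrm{sgn}(\alpha_i)\,y_i^*/\sqrt{|\alpha_i|}$. Then $\|S_0\|_F^2\le\kappa$ and $\|V\|_F^2\le4\kappa n$. Define the positive linear maps

$$\mathcal M(X):=\sum_{k=1}^LM_kXM_k^T,\qquad \Phi_\pm(X):=\frac{2}{\eta^2\tau}\int_0^\infty F_\pm\mathcal M(X)F_\pm^*\,dt,\qquad \Phi:=\Phi_-+\Phi_+.$$

Put

$$X_0:=S_0S_0^*+\frac1nI,\qquad X:=\sum_{q=0}^{19}\Phi^q(X_0)\succ0.$$

The trace of $\Phi^q(X_0)$ is $(2/(\eta^2\tau))^q$ times a sum of integrals of

$$\|F_\pm(t_1)M_{k_1}\cdots F_\pm(t_q)M_{k_q}X_0^{1/2}\|_F^2.$$

We have $\operatorname{tr}X_0\le2\kappa$ and $\beta:=L\kappa/(\eta^2\tau)\le n^{-0.07}$. Lemmas 2 and 3 therefore give, for $0\le q\le20$,

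$$\mathbf E\operatorname{tr}\Phi^q(X_0)\le C\kappa\beta^q,\qquad \mathbf E\operatorname{tr}\big(V\mathcal M(\Phi^q(X_0))V^*\big)\le C\kappa^3\beta^q.$$

By Markov's inequality, it is likely that

$$\operatorname{tr}\Phi^{20}(X_0)\le\frac1n,\qquad \operatorname{tr}\big(V\mathcal M(X_0)V^*\big)\le\kappa^4,\qquad \operatorname{tr}\big(V\mathcal M(\Phi(X))V^*\big)\le\eta^2.\tag{8}$$

The first inequality implies

$$S_0S_0^*+\Phi(X)=X-\frac1nI+\Phi^{20}(X_0)\preceq X.\tag{9}$$

Now put $Y_\pm:=\tau\Phi_\pm(X)$. Since $\mathcal M(X)\succ0$, the range of $Y_\pm$ is that of $\Pi_\pm$. Choose $B_\pm$ of full column rank with

$$B_\pm B_\pm^*=\tau Y_\pm+\eta^{-2}\,\Pi_\pm\mathcal M(X)\Pi_\pm^*.\tag{10}$$

Integrating the derivative of $F_\pm\mathcal M(X)F_\pm^*$ gives $\mathrm{He}\{M_0Y_\pm\}=\pm2B_\pm B_\pm^*$. By (10), we can write $Y_\pm=B_\pm\hat Y_\pm B_\pm^*$ with $0\prec\hat Y_\pm\preceq I/\tau$. Our similarity is

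$$S:=[\,S_0\ \ S_-\ \ S_+\,],\qquad S_\pm:=B_\pm\hat Y_\pm.$$

It yields $S^{-1}M_0S=\mathrm{diag}(\lambda_1,\dots,\lambda_m,A_-,A_+)$. Since $M_0Y_\pm=B_\pm\hat Y_\pm A_\pm B_\pm^*$, we have $\mathrm{He}\{\hat Y_\pm A_\pm\}=\pm2I$. We may thus take $P_A:=\mathrm{diag}(\hat Y_-,-\hat Y_+)$, and then $\|P_0\|\le\kappa$. Moreover,

$$P_0S^{-1}M_kS=\begin{bmatrix}V\\B_-^\dagger\Pi_-\\-B_+^\dagger\Pi_+\end{bmatrix}M_k\,[\,S_0\ \ S_-\ \ S_+\,].\tag{11}$$

From $\hat Y_\pm\preceq I/\tau$ we obtain $S_\pm S_\pm^*\preceq\Phi_\pm(X)$. Hence $SS^*\preceq X$ by (9). The blocks of (11) are bounded as follows.

- The block $W_k=VM_kS_0$ has norm at most $\kappa^2$, by the second inequality in (8).
- The block $VM_k[\,S_-\ \ S_+\,]$ has norm at most $\eta$, by the third inequality in (8).
- Each of the last two block rows has norm at most $\eta$, since (10) gives $\Pi_\pm M_kSS^*M_k^T\Pi_\pm^*\preceq\eta^2B_\pm B_\pm^*$.

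Thus $\|E_k\|\le3\eta$, and A1) holds.

### C. The Dominant Mode

By (3), the $c_{ik}$ are centered and jointly Gaussian, and they are independent for different $k$. The standard deviation of $c_{ik}$ is

$$\sigma_i=\frac{\|\mathrm{Re}\,\Pi_i\|_F}{\sqrt n\,|\alpha_i|},\qquad\text{and}\qquad \sigma_i^2\le\frac{4\kappa}{|\alpha_i|}\le4\kappa^2.\tag{12}$$

We have $(M_0-\bar\lambda_iI)\,\mathrm{Re}\,r_i=j(\mathrm{Im}\,\lambda_i)r_i$ and $\|M_0-\bar\lambda_iI\|\le6n$. This identity and its analogues give

$$\|\mathrm{Re}\,x\|_F,\ \|\mathrm{Im}\,x\|_F\ \ge\ \frac{|\mathrm{Im}\,\lambda_i|}{6n}\|x\|_F\qquad(x=r_i,\ y_i,\ \Pi_i).\tag{13}$$

In particular, the mode in Lemma 1 iii) has $\sigma_i\ge\kappa^{-3/2}/24$.

It is likely that this mode has $|c_{i1}|\ge\kappa^{-5/2}$, and that $|c_{ik}|\le\kappa\sigma_i$ for all $i$ and $k$. Then $u:=\max_iu_i$ satisfies

$$\kappa^{-5/2}\le u\le2\kappa^3.\tag{14}$$

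Furthermore, every $i$ with $u_i\ge u/2$ belongs to

$$\mathcal I:=\{i:\sigma_i\ge\kappa^{-5}\},$$

a set that depends only on $M_0$. By (12), $|\alpha_i|\le4\kappa^{11}$ on $\mathcal I$. Lemma 1 then shows that $|\mathcal I|\le4\kappa^{12}$ and that frequency gaps within $\mathcal I$ are at least $n\kappa^{-46}$.

We next exclude near ties. Take $i,h\in\mathcal I$ with $\lambda_h\notin\{\lambda_i,\bar\lambda_i\}$, and let $f(s):=(s-\bar\lambda_i)(s-\lambda_h)(s-\bar\lambda_h)$. For every real $a$,

$$f(M_0)\,(\mathrm{Re}\,\Pi_i-a\,\mathrm{Re}\,\Pi_h)=\tfrac12f(\lambda_i)\Pi_i.$$

Since $\|f(M_0)\|\le(6n)^3$ and $|f(\lambda_i)|\ge n^3\kappa^{-138}$, it follows that

$$\|\mathrm{Re}\,\Pi_i-a\,\mathrm{Re}\,\Pi_h\|_F\ge\kappa^{-139}\|\Pi_i\|_F.$$

Thus, conditionally on $c_{h1}$ and $M_2,\dots,M_L$, the variable $c_{i1}$ is Gaussian with standard deviation at least $\kappa^{-144}$. The event $|u_i-u_h|\le\kappa^{-170}$ therefore has probability $O(\kappa^{-26})$. Similarly, $|c_{ik}|\le\kappa^{-20}$ has probability at most $\kappa^{-15}$ for $i\in\mathcal I$.

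By a union bound, it is likely that none of these events occurs. Relabel the modes so that $u_1=u$ and $\lambda_2=\bar\lambda_1$. In view of (14), A3) then holds with $J=\{1,2\}$.

### D. Proof of Theorem 1

Theorem 2 i) gives assertion i). Together with (14), it gives ii) after the scaling is undone.

For iii), define for $i\in\mathcal I$

$$a_{ik}:=-\frac{(\mathrm{Re}\,y_i)^TM_k\,\mathrm{Re}\,r_i}{\alpha_i},\qquad b_{ik}:=-\frac{(\mathrm{Im}\,y_i)^TM_k\,\mathrm{Im}\,r_i}{\alpha_i}.$$

For each $i$, these $2L$ centered Gaussian variables are independent, because $\mathrm{Re}\,r_i\perp\mathrm{Im}\,r_i$. By (13), their standard deviations are at least $\kappa^{-94}\sigma_i\ge\kappa^{-99}$. It is thus likely that all of them exceed $1/K$ in modulus.

The probability that some $i\in\mathcal I$ has $a_{ik}b_{ik}>0$ for every $k$ is at most $4\kappa^{12}2^{-L}\le4\kappa^{12}/n$. So it is likely that the dominant mode has $a_{1k}b_{1k}<0$ for some $k$.

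Since $r_2=\bar r_1$ and $y_2=\bar y_1$, we have

$$(W_k)_{21}=\overline{(W_k)_{12}},\qquad c_{1k}=a_{1k}+b_{1k},\qquad \mathrm{Re}\,(W_k)_{12}=a_{1k}-b_{1k}.$$

For the above $k$, this gives $|(W_k)_{12}|\ge|c_{1k}|+2/K$, and Theorem 2 ii) applies.

We have used a bounded number of likely events. Their total failure probability is $O(\kappa^{-1}\log^2n)$, which is at most $n^{-\varepsilon/2}$ for large $n$. ∎

*Remark 1:* The scope of Theorem 1 differs from that of the experiments in [11] in three respects.

1) The theorem is asymptotic, and its constants give no information at $n=5$.

2) The entries in [11] are uniformly distributed. We use Gaussian entries, in particular to find an eigenvalue much closer to the axis than the typical eigenvalue spacing.

3) The Hamiltonian matrices of $H_\infty$ analysis are not covered. Their eigenvalues $\lambda$ and $-\bar\lambda$ share a frequency, contrary to A2).

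## V. CONCLUSION

For large Gaussian data with at most $n^\varepsilon$ parameters, the first-degree dual LMI gives the exact robustness margin with probability tending to one, and its solution at the margin certifies this through the rank test. The linear part of the multiplier decouples the modes near the imaginary axis, a constant part handles the remaining modes, and a low-rank correction closes the remaining gap. Whether the same holds for non-Gaussian entries or for random Hamiltonian data is left open.

## APPENDIX

*PROOF OF LEMMA 1:* The matrix $M_0/\sqrt n$ has independent standard Gaussian entries, so $\|M_0\|\le3n$ except with exponentially small probability. We use two published results on this matrix.

The first describes its eigenvalues $z=x+jy$; see [20], and [4] for even $n$. Put

$$\psi(z):=e^{y^2-x^2}\mathrm{erfc}(\sqrt2\,y),\qquad \mathcal K(z,z'):=\frac{z-z'}{\sqrt{2\pi}}\sum_{q=0}^{n-2}\frac{(zz')^q}{q!}.$$

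In the open upper half-plane, the one- and two-point correlation functions are

$$p_1(z)=\psi(z)\,|\mathcal K(z,\bar z)|,$$

$$p_2(z,z')=p_1(z)p_1(z')+\psi(z)\psi(z')\big(|\mathcal K(z,z')|^2-|\mathcal K(z,\bar z')|^2\big).$$

The density of real eigenvalues on $[-1,1]$ is bounded uniformly in $n$ [20, eq. (61)].

The second is [8, Th. 2.4 and Ex. 2.5]. For fixed $\varepsilon>0$ and large $n$, with probability at least $1-1/n$, every eigenvalue with $|z|\le3\sqrt n/4$ has a projector of squared norm at least $n^{1-\varepsilon}$.

We have $\psi(z)\le Ce^{-|z|^2}/(1+y)$ and $|\mathcal K(z,z')|\le|z-z'|e^{|z||z'|}$. Hence $p_1\le C$. For $|x|,|x'|\le1$, we also obtain

$$p_2(z,z')-p_1(z)p_1(z')\le C|z-z'|^2e^{-(|z|-|z'|)^2}\le Ce^{-|y-y'|}.\tag{15}$$

The eigenvalues of $M_0$ are $\lambda=\sqrt n\,z$. In the region $|\mathrm{Re}\,\lambda|<\tau$, $0<\mathrm{Im}\,\lambda\le3n$, their one- and two-point functions are therefore at most $C/n$ and $C/n^2$.

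i) The strip contains a real eigenvalue with probability $O(\tau/\sqrt n)$. The expected number of eigenvalues in the region with $|\alpha_i|<1/\kappa$ is $O(1/\kappa)$. The expected sum of $1/|\alpha_i|$ over the others is $O(\log n)$. Markov's inequality proves the claim.

ii) The function $(1+|\alpha|)^{-2}$ is integrable. Hence the expected number of pairs in the region that violate ii) is $O(1/\kappa)$. The same bound holds for the expected number of eigenvalues with $0<\mathrm{Im}\,\lambda_i<n\kappa^{-1}(1+|\alpha_i|)^{-2}$, which takes care of pairs in opposite half-planes.

iii) Let $\mathsf N$ count the eigenvalues $z$ with $|x|\le\kappa/\sqrt n$ and $\sqrt n/4\le y\le\sqrt n/2$. This rectangle has area $\kappa/2$, and $p_1\to1/\pi$ uniformly on it. Thus $\mathbf E\,\mathsf N\ge\kappa/8$ for large $n$. By (15),

$$\mathrm{Var}\,\mathsf N\le\mathbf E\,\mathsf N+C\kappa^2/\sqrt n.$$

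Chebyshev's inequality shows that $\mathsf N\ge1$ is likely. The result of [8] supplies the bound on the projector. ∎

*PROOF OF LEMMA 2:* Put $G:=M_0/n$. Fix a real $\sigma$ with $|\sigma|\le1$, and let $s=\sigma+j\omega$ and $f(\omega):=\|(sI-G)^{-1}\|_F^2$. We first show that it is likely that

$$\int_{\mathbf R}f(\omega)\,d\omega\le\kappa n^2.\tag{16}$$

The treatment of a complex shift of a real matrix follows the idea used in [2], [12], [14].

Except with exponentially small probability, $\|G\|\le3$ and every column of $G$, with its diagonal entry removed, has norm at least $1/2$. Call this event $\mathcal G$. On $\mathcal G$, the range $|\omega|>4$ contributes at most $2n$ to (16).

Let $0<|\omega|\le4$, and let $\Gamma$ be the matrix that deletes coordinate $i$. Condition on $\Gamma G$, assuming that it has norm at most 3 and that its $i$-th column has norm at least $1/2$. Take a unit vector $v=a+jb$ with $\Gamma Gv=s\Gamma v$, and choose its phase so that $a\perp b$ and $\|a\|\ge\|b\|$.

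The equation gives $|v_i|\le16\|\Gamma v\|$, so $\|\Gamma v\|\ge1/17$. Its imaginary part gives $|\omega|\|\Gamma a\|\le4\|b\|$. Also $|\omega|\|\Gamma b\|\le4\|b\|$. Therefore $\|b\|\ge|\omega|/136$.

The $i$-th column of $(sI-G)^{-1}$ is $v/d$, where $d=sv_i-g^Ta-jg^Tb$ and $g^T$ is the $i$-th row of $G$. The conditional density of $d$ in $\mathbf C$ is at most

$$\frac{n}{2\pi\|a\|\|b\|}\le\frac{Cn}{|\omega|}.$$

The conditional expectation of $\min(|d|^{-2},n^{10})$ is thus at most $Cn(\log n)/|\omega|$. Summing over $i$ and integrating, we find

$$\mathbf E\Big[1_{\mathcal G}\int_{-4}^4\min(f,n^{10})\,d\omega\Big]\le\int_{-4}^4\min\Big(n^{10},\frac{Cn^2\log n}{|\omega|}\Big)d\omega\le Cn^2\log^2n.$$

It is therefore likely that the truncated integral is at most $\kappa n^2/2$.

On this event the truncation is inactive. Indeed, if $f(\omega_0)\ge n^{10}$, the least singular value of $sI-G$ at $\omega_0$ is at most $n^{-9/2}$. This value is 1-Lipschitz in $\omega$, so $f\ge n^9/4$ on a subinterval of $[-4,4]$ of length $n^{-9/2}$, which contradicts the bound. This proves (16).

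Taking $\sigma=0,\pm\tau/n$ and rescaling, we see that $\|(sI-M_0)^{-1}\|_F^2$ has integral at most $\kappa n$ on each of the lines $\mathrm{Re}\,s=0,\pm\tau$.

On $\mathrm{Re}\,s=-\tau$, the resolvent is the Fourier transform of a function equal to $F_-(t)$ for $t>0$. On $\mathrm{Re}\,s=\tau$, it is the transform of a function equal to $-F_+(-t)$ for $t<0$. Plancherel's theorem gives $\int_0^\infty\|F_\pm\|_F^2\,dt\le\kappa n/(2\pi)$, which proves the first inequality.

Likewise, $(j\omega I-M_0)^{-1}(\Pi_-+\Pi_+)$ has squared $L^2$ norm at most $2\kappa n$. Subtracting it from the resolvent yields

$$\int_{\mathbf R}\Big\|\sum_{i=1}^m\frac{\Pi_i}{j\omega-\lambda_i}\Big\|_F^2d\omega\le6\kappa n.\tag{17}$$

The functions $\sqrt{|\alpha_i|/\pi}\,(j\omega-\lambda_i)^{-1}$ have unit $L^2$ norm. On the event of Lemma 1, their mutual inner products have modulus at most $2\tau/|\mathrm{Im}(\lambda_i-\lambda_h)|\le2\eta/m$. Their Gram matrix is thus at least $I/2$. The left side of (17) is then at least $(\pi/2)\sum_i\|\Pi_i\|^2/|\alpha_i|$, which proves the second inequality. ∎

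*PROOF OF LEMMA 3:* Expand the squared norm in matrix entries. By Wick's formula, its expectation is a sum over at most $(2q-1)!!$ pairings of the $2q$ Gaussian factors, each with weight $n^{-q}$.

Pairing two Gaussian factors identifies the column indices of the two deterministic factors preceding them, and the row indices of the two following them. The outer indices link $B_0$ to $\bar B_0$ and $B_q$ to $\bar B_q$. No factor is linked to itself.

Each pairing therefore gives a product of traces in which every $B_p$ and every $\bar B_p$ appears once, possibly transposed, and every trace has at least two factors. Such a trace is bounded in modulus by the product of the Frobenius norms of its factors. ∎
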